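# Planar switched linear systems without the oligo-vertex property

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal switching problem asks for a product of $K$ matrices, taken from a given finite set, that maximizes a convex function of the final state. Wu and He solve it in polynomial time when the set has the *oligo-vertex property*, meaning that the convex hull of the states reachable in $k$ steps has polynomially many extreme points. They asked whether every finite set of real $2\times2$ matrices has this property. We show that the answer is no. In an explicit family of sets of nonnegative $2\times2$ matrices, a topologically generic member has at least $2^{k^{1/6}}$ extreme points for infinitely many $k$. The same construction shows that optimal switching is NP-hard in the plane, even with a linear objective and a bounded number of nonnegative integer matrices. Consequently, finite-horizon unobservable Markov decision processes are NP-hard with three states and a bounded number of actions. We also show that the finiteness property does not imply the oligo-vertex property in the plane.

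## 1 Introduction

A discrete-time switched linear system evolves by

$$x(k+1)=T_kx(k),\qquad T_k\in\Sigma,\qquad x(0)=a,$$

where $\Sigma$ is a set of $m$ real $n\times n$ matrices and the controller chooses $T_k$ freely at each step. Motivated by the design of drug treatments, matrix mortality and the joint spectral radius, Wu and He [13] studied the following problem.

> **(P)** Given $\Sigma$, $a$, a horizon $K$ and a convex function $f$, choose $T_0,\dots,T_{K-1}\in\Sigma$ so that $f(x(K))$ is as large as possible.

Let $X_k(\Sigma,a)$ be the set of states reachable in exactly $k$ steps. Let $N_k(\Sigma,a)$ be the number of extreme points of its convex hull, and put $N_k(\Sigma)=\sup_aN_k(\Sigma,a)$. The algorithm of [13] propagates these extreme points from one step to the next, so its running time is governed by the following notion.

**Definition 1** ([13]). The set $\Sigma$ has the *oligo-vertex property* if $N_k(\Sigma)$ is bounded by a polynomial in $k$.

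The property fails easily in dimension three, where two rotations generating a free group place $2^k$ states on a sphere. In the plane, rotations commute and this example disappears. Wu and He proved the property for several planar classes, including all pairs of binary matrices, and their algorithm solved random planar instances with $K=500$ in under a second. Their NP-hardness proof uses matrices of unbounded dimension. They asked whether every finite set of real $2\times2$ matrices has the oligo-vertex property, and whether the property follows from the finiteness property.

### Our contributions

1. We prove that there are finite sets of nonnegative $2\times2$ matrices with $N_k(\Sigma)\ge 2^{k^{1/6}}$ for infinitely many $k$ (Theorem 1). This answers Question 2 of [13] in the negative.
2. We prove that (P) is NP-hard when $n=2$, the number $m$ is bounded by an absolute constant, $f$ is linear and $K$ is written in unary (Theorem 2). The difficulty in the plane is therefore not specific to the convex hull algorithm.
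3. We deduce that three states suffice to make unobservable Markov decision processes NP-hard with a bounded number of actions (Corollary 2). We also show that the finiteness property does not imply the oligo-vertex property, even in the plane (Corollary 1). This settles one direction of Question 4 of [13].

The idea is as follows. A set of $m$ commuting matrices can place about $k^{m-1}$ states on a conic. We make a *fixed* number of matrices imitate an *unbounded* number of commuting ones. For arbitrarily large $R$, we produce $R+1$ long products that agree, to very high precision, with distinct elements of a one-parameter group. Multiplying $R$ of them yields exponentially many states close to a hyperbola. Since switching is unconstrained, the main work is to prove that no other product hides these states from the convex hull.

Section 2 discusses earlier work. Section 3 defines the matrices, states the two theorems and states the proposition behind them. Section 4 deduces the theorems from this proposition, which is proved in Sections 5 and 6. Section 7 lists what remains open.

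## 2 Related Work

Previous hardness results for (P) and its relatives let the dimension or the number of matrices grow. This applies to unobservable Markov decision processes [9], to the antibiotics time machine [12], and to the reduction from 3-SAT in [13]. Kubo, Makino and Sakamoto [7] proved that optimally *ordering* a list of nonnegative $2\times2$ matrices is strongly NP-hard. In that problem each matrix is used once, and the length of the list is unbounded.

Quartz, Shevchenko, De Sterck and Liu [10] recently proved that mortality is undecidable for a bounded number of $2\times2$ integer matrices. Their problem concerns exact cancellation between entries of opposite signs, and amounts to minimizing a norm rather than maximizing a convex function. Mortality of nonnegative matrices depends only on zero patterns.

Several results say that optimal switching in the plane tends to be simple. Besides those of [13], Bochi and Rams [2] showed that Lyapunov-optimizing measures have zero entropy under domination and non-overlapping conditions. Polygons with superpolynomially many vertices do arise in parametric shortest path problems. For graphs with $s$ nodes the extremal number is $s^{\Theta(\log s)}$, by Gusfield [5] and Carstensen [4]. That lower bound uses growing graphs with freely chosen weights, whereas our set of matrices is fixed.

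Our proof borrows several standard tools. Products of the continuant matrices $F(b)$ below were used for approximate computation by Bringmann, Ikenmeyer and Zuiddam [3], in a setting where the order of the factors is prescribed. We also use Strang's symmetric splitting [11] and Richardson extrapolation. The passage from single horizons to a single set of matrices is a Baire category argument. Morris [8] obtained irregular trajectory growth for generic switched systems in the same topological sense. Our reduction starts from the bar tiling problem of Beauquier, Nivat, Rémila and Robson [1].

## 3 The Matrices and the Main Results

### 3.1 Notations

We write $[i:j]=\{i,\dots,j\}$, $\mathbb N=\{0,1,\dots\}$ and $\mathbf 1=(1,1)^\top$. Logarithms are natural. Put

$$D(s)=\begin{bmatrix}e^s&0\\0&e^{-s}\end{bmatrix},\quad F(b)=\begin{bmatrix}b&1\\1&0\end{bmatrix},\quad H=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad E_+=\begin{bmatrix}0&1\\0&0\end{bmatrix},$$

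and $E_-=E_+^\top$, $J=E_++E_-$. Then

$$D(s)F(b)D(s)=F(be^{2s}),\qquad D(s)E_\pm D(-s)=e^{\pm2s}E_\pm,\qquad JD(s)=D(-s)J.\tag{1}$$

For a real number $\gamma$ and a matrix $M$, let $\varphi_\gamma(M)=\mathbf 1^\top D(-\gamma)M\mathbf 1$.

### 3.2 A family of matrix sets

Let $d=441$. The directed graph $\Gamma$ has a root $o$ and three cycles through $o$ that are otherwise disjoint. We call them the cycles of *types* $1,2,3$. Each has the form

$$o\to v_1\to\dots\to v_{d+1}\to o,$$

and each $v_i$ carries a *first loop* and a *second loop*. Thus $\Gamma$ has $3(3d+4)=3981$ edges.

Split every edge $e$ at a new midpoint into a first half $e'$ and a second half $e''$. The vertices of $\Gamma$ are called *even* and the midpoints *odd*. Give each of the $7962$ half-edges $h$ two real parameters $p_h,p'_h$, and set

$$G_h=D(p_h)F(1)D(p'_h)=\begin{bmatrix}e^{p_h+p'_h}&e^{p_h-p'_h}\\ e^{p'_h-p_h}&0\end{bmatrix}.$$

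For $p=(p_h,p'_h)_h\in\mathbb R^{15924}$ define

$$\Sigma(p)=\{G_h: h\text{ a half-edge}\}\ \cup\ \{D(\alpha-1):\alpha=0,\sqrt2,\sqrt3,\sqrt5,\sqrt7\}.$$

This is a set of at most $7967$ nonnegative matrices of determinant $\pm1$. The graph serves only to index them, and they may be multiplied in any order.

**Theorem 1.** *For every $p$ in a dense $G_\delta$ subset of $\mathbb R^{15924}$, there are infinitely many $k$ with*

$$N_k(\Sigma(p),\mathbf 1)\ge 2^{k^{1/6}}.$$

*In particular, $\Sigma(p)$ does not have the oligo-vertex property.*

**Theorem 2.** *Problem (P) is NP-hard for sets of at most $7967$ nonnegative integer $2\times2$ matrices, with $a=\mathbf 1$, a linear function $f$, and $K$ written in unary.*

We have not tried to optimize the constants.

### 3.3 The main proposition

Attach a *label* $\lambda_v$ to every even or odd vertex $v$. The root has $\lambda_o=0$, and the other labels are square roots of distinct primes larger than $7$. Put

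$$\Lambda_v=\mathbb N\sqrt2+\mathbb N\sqrt3\quad(v\text{ even}),\qquad \Lambda_v=\mathbb N\sqrt5+\mathbb N\sqrt7\quad(v\text{ odd}).$$

**Definition 2.** A point $\bar p$ is *resonant* if there is $A\in\mathbb N$ such that, for every half-edge $h$ from $v$ to $v'$,

$$\bar p_h=A-\pi_h+\lambda_v,\qquad \bar p'_h=A-\pi'_h-\lambda_{v'},\qquad\text{with }\pi_h\in\Lambda_v,\ \pi'_h\in\Lambda_{v'}.$$

The gaps between consecutive elements of $\Lambda_v$ tend to zero, because its two generators have an irrational ratio. Taking $A$ large shows that the resonant points are dense.

Fix a resonant point $\bar p$. From now on $R$ is a sufficiently large integer, and implied constants may depend on $\bar p$. Put

$$Q=2^R,\qquad \eta=e^{-2R^3}.$$

We write $\tilde O(\eta^j)$ for a number, vector or matrix of norm at most $2^{O(R^2)}\eta^j$. For fixed $i<j$ and $C$, such a quantity is eventually smaller than $2^{-CR^2}\eta^i$. We use the scales

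$$z=1+Q^{-2},\qquad \psi=\tfrac12\log z,\qquad \theta=Q\psi,\qquad \omega=\psi/\Omega,$$

$$\tau=\eta^3,\qquad \varepsilon=\eta^9,\qquad \delta=\eta^{12},\qquad \kappa=\eta^{37},$$

where $\Omega$ is an integer within $1$ of $1/\eta$. Thus $2^{-3R}\eta\le\omega\le\eta$. We also use the lengths

$$q=9R^3,\qquad \ell=(d+1)R+d+2,\qquad L=R\ell,\qquad K=2L(2q+2A+1).$$

Note that $\varepsilon=e^{-2q}$, $L=O(R^2)$ and $K=O(R^5)$. Finally, for $y\in[0,4]^3$ let

$$\mathcal T(y)=\Big\{\sum_{i=1}^R y_{j_i}z^{r_i}\ :\ j_i\in[1:3],\ r_i\in[0:R]\Big\}\subseteq[0,8R].$$

**Proposition 1.** *For every $y\in[0,4]^3$ there are a point $p=\bar p+O(2^{-R/2})$ and nonempty sets $C_t\subseteq X_K(\Sigma(p),\mathbf 1)$, indexed by $t\in\mathcal T(y)$, with the following property. For every $t^*\in[0,8R]$ there is a vector $c=\mathbf 1+\tilde O(\eta^3)$ such that*

$$c^\top x=2+\kappa^2(t-t^*)^2+\tilde O(\eta^{75})\qquad\text{for }x\in C_t,\tag{2}$$

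$$c^\top x\ge2+\eta^{12}\qquad\text{for }x\in X_K(\Sigma(p),\mathbf 1)\setminus\textstyle\bigcup_tC_t.\tag{3}$$

*The estimates are uniform in $y$ and $t^*$. For fixed $\bar p$ and rational $y,t^*$, the matrices of $\Sigma(p)$ and the vector $c$ can be computed to within $2^{-R^6}$ in time polynomial in $R$ and the lengths of $y,t^*$.*

Since $\kappa^2=\eta^{74}$, the quadratic term in (2) dominates the error whenever $|t-t^*|\ge2^{-4R^2}$.

## 4 Extreme Points and Computational Complexity

This section derives the main results from Proposition 1. We need one separation estimate.

**Lemma 1.** *Let $U$ be a nonzero integer polynomial of degree at most $2R$ whose coefficients have absolute value at most $R$. Then $|U(z)|\ge2^{-4R^2}$.*

*Proof.* The reduced denominator of $z$ is $Q^2>R$, which does not divide the leading coefficient of $U$. So $U(z)\ne0$ by the rational root theorem. Moreover $Q^{4R}U(z)$ is an integer. ∎

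### 4.1 Extreme points

*Proof of Theorem 1.* Fix a resonant $\bar p$ and apply Proposition 1 with $y=(1,1,1)$. By Lemma 1, different multisets $\{r_1,\dots,r_R\}$ give sums at distance at least $2^{-4R^2}$. Hence $\mathcal T(y)$ has $\binom{2R}{R}\ge2^R$ elements.

Take $t^*\in\mathcal T(y)$ and the corresponding vector $c$. By (2) and (3), the values of $c^\top x$ on $C_{t^*}$ are strictly smaller than its values on every other $C_t$ and on all remaining reachable states. So the sets $C_t$ are disjoint. A linear function attains its minimum over a polygon at an extreme point, so every $C_t$ contains an extreme point of $\operatorname{conv}X_K(\Sigma(p),\mathbf 1)$. Since $K\le R^6$ for large $R$,

$$N_K(\Sigma(p),\mathbf 1)\ge2^R\ge2^{K^{1/6}}.\tag{4}$$

Let $\mathcal O_j$ be the set of $p$ such that $N_k(\Sigma(p),\mathbf 1)\ge2^{k^{1/6}}$ for some $k\ge j$. Letting $R\to\infty$ in (4) shows that the closure of $\mathcal O_j$ contains every resonant point. Thus $\mathcal O_j$ is dense.

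It is also open. Each extreme point $x$ is the unique minimizer of some linear function over the reachable states. After a small change of $p$, all minimizers of that function are close to $x$, and one of them is extreme. Hence, for fixed $k$, a sufficiently small change of $p$ cannot decrease $N_k(\Sigma(p),\mathbf 1)$.

By Baire's theorem, $\bigcap_j\mathcal O_j$ is a dense $G_\delta$ set. ∎

A set of matrices has the *finiteness property* [6] if its joint spectral radius is the $k$-th root of the spectral radius of some product of length $k$.

**Corollary 1.** *Some finite set of nonnegative $2\times2$ matrices has the finiteness property but not the oligo-vertex property.*

*Proof.* Add to $\Sigma(p)$ the matrix $\varrho_pI$, where $\varrho_p$ is the largest spectral norm of a matrix in $\Sigma(p)$. This number is continuous in $p$ and is at least $\|D(-1)\|>2.7$. The enlarged set has joint spectral radius $\varrho_p$, attained by the new matrix.

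The entries of a nonnegative $2\times2$ matrix of determinant $\pm1$ sum to at least $2$. So every state whose product uses $\varrho_pI$ has $c^\top x>4$. Therefore (3) remains valid for the enlarged set, and the proof of Theorem 1 applies to it unchanged. ∎

### 4.2 Complexity

*Proof of Theorem 2.* It is NP-complete to decide whether a finite set $\Phi$ of cells of the square grid can be tiled by horizontal bars of two cells and vertical bars of three cells [1]. After shrinking each run of empty rows or columns to a single one, we may assume that $\Phi\subseteq[0:w-2]^2$, where $w\ge2$ is polynomial in the size of the instance.

Use the fixed resonant point with $A=0$ and $\pi_h=\pi'_h=0$. Let $R$ be the larger of $w^2$ and a sufficiently large absolute constant. Apply Proposition 1 with

$$y=(1+z,\ 1+z^w+z^{2w},\ 0),\qquad t^*=\sum_{(i,j)\in\Phi}z^{i+wj}.$$

For each choice of the indices $j_i,r_i$ defining some $t\in\mathcal T(y)$, the difference $t-t^*$ is the value at $z$ of an integer polynomial obeying the bounds of Lemma 1. This polynomial is zero exactly when the chosen sets $\{r,r+1\}$ of type 1 and $\{r,r+w,r+2w\}$ of type 2 partition $\{i+wj:(i,j)\in\Phi\}$.

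Column $w-1$ is empty, so these partitions are exactly the tilings of $\Phi$. A tiling has at most $R$ bars, and type 3 supplies the remaining summands. By (2), (3) and Lemma 1, the minimum of $c^\top x$ over $X_K(\Sigma(p),\mathbf 1)$ is

- at most $2+\tilde O(\eta^{75})$ if $\Phi$ can be tiled;
- at least $2+2^{-8R^2}\eta^{74}-\tilde O(\eta^{75})$ if it cannot.

Replace the entries of the matrices and of $c$ by nonnegative multiples of $2^{-R^6}$, with error $O(2^{-R^6})$. The entries are bounded by an absolute constant, so each value $c^\top x$ changes by at most $2^{O(K)-R^6}<\eta^{75}$. The two cases therefore remain separated by a rational threshold of polynomial length.

Multiply all matrices by $2^{R^6}$, rescale the threshold accordingly, and take $f(x)=-c^\top x$. Since $K=O(R^5)$, this is a polynomial-time reduction. ∎

**Remark 1.** The same rounding preserves (4). So there are sets of at most $7967$ integer $2\times2$ matrices, with $O(R^6)$ bits per entry, that have at least $2^R$ extreme points at time $O(R^5)$. The algorithm of [13] therefore needs superpolynomial time on planar instances with bounded $m$, without any complexity assumption.

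**Corollary 2.** *Given at most $7967$ rational column-stochastic $3\times3$ matrices, an initial distribution and a unary horizon, it is NP-hard to maximize the probability of ending in a prescribed state.*

*Proof.* Take an instance from the proof of Theorem 2, in which $c$ is positive. Conjugating the matrices by $\operatorname{diag}(c)$ turns the initial vector into $c$ and the objective into $-\mathbf 1^\top x$. Scale the initial vector to a distribution. Divide all matrices by a common number so that their column sums are at most $1$, and send the missing mass to an absorbing third state. The final probability of that state is $1$ minus a fixed positive multiple of the original $c^\top x(K)$. ∎

With two states the problem is polynomially solvable, because all distributions lie on a segment and only two extreme points need to be kept.

## 5 Forcing a Walk in the Graph

We now begin the proof of Proposition 1. Suppose that each edge $e$ of $\Gamma$ carries a matrix $Z_e$. A *walk* will mean a walk $e_1,\dots,e_L$ of length $L$ from $o$ to $o$, and its *product* is $Z_{e_1}\cdots Z_{e_L}$. This section shows that unconstrained switching can be made to follow a walk.

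**Proposition 2.** *Suppose that every $Z_e$ has determinant $1$, has off-diagonal entries $\varepsilon(1+O(2^{-R/2}))$, and satisfies*

$$-\log(Z_e)_{22}=\sigma_e+\tau+\tilde O(\eta^{12}),\qquad\text{where }\sigma_e\in\omega\mathbb Z,\quad \sigma_e=O(2^{-R/2}).\tag{5}$$

*Then there is $p=\bar p+O(2^{-R/2})$ such that the following hold.*

*(a) The product of every walk is a product of exactly $K$ matrices of $\Sigma(p)$.*

*(b) Let $\gamma=L\tau+\tilde O(\eta^6)$, and let $M$ be a product of $K$ matrices of $\Sigma(p)$ with*

$$\varphi_\gamma(M)\le2+(2L+2^{-R/2})\varepsilon.\tag{6}$$

*Then $M$ is the product of a walk.*

Informally, each factor $G_h$ incurs a cost that is exponentially small in the time spent around it. The drift $\tau$ forces $2L$ such factors. The arithmetic–geometric mean inequality then forces their costs to be nearly equal, which is possible only if consecutive labels match.

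Let $\mathcal M$ be the additive group generated by $1,\sqrt2,\sqrt3,\sqrt5,\sqrt7$ and the nonzero labels. These numbers are linearly independent over $\mathbb Q$, so elements of $\mathcal M$ have well-defined integer coefficients.

**Lemma 2.** *An element of $\mathcal M$ with coefficients $O(K)$ and absolute value at most $2^{-R/5}$ is zero.*

*Proof.* It is an algebraic integer in a fixed number field, and its conjugates are $O(K)$. If it is nonzero, its norm has absolute value at least $1$. Its own absolute value is then at least $K^{-O(1)}>2^{-R/5}$. ∎

*Proof of Proposition 2.* Put $\hat\sigma_e=-\log(Z_e)_{22}$. Since $\det Z_e=1$,

$$Z_e=D(\hat\sigma_e)F(b'_e)F(b''_e),\qquad b'_e=(Z_e)_{12}(Z_e)_{22},\qquad b''_e=(Z_e)_{21}/(Z_e)_{22}.$$

Define $p=\bar p+\tilde p$ by

$$\tilde p_{e'}=\hat\sigma_e+\tfrac12\log\frac{b'_e}{\varepsilon},\qquad \tilde p'_{e'}=\tfrac12\log\frac{b'_e}{\varepsilon},\qquad \tilde p_{e''}=\tilde p'_{e''}=\tfrac12\log\frac{b''_e}{\varepsilon}.$$

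Then $\tilde p=O(2^{-R/2})$. With $\tilde G_h=D(\tilde p_h)F(\varepsilon)D(\tilde p'_h)$, identity (1) gives $Z_e=\tilde G_{e'}\tilde G_{e''}$.

*Part (a).* For large $R$, each of $D(\pi_h-A-q)$ and $D(\pi'_h-A-q)$ is a product of exactly $A+q$ diagonal matrices of $\Sigma(p)$. If $h$ goes from $v$ to $v'$, then

$$D(\pi_h-A-q)\,G_h\,D(\pi'_h-A-q)=D(\lambda_v)\,\tilde G_h\,D(-\lambda_{v'}).$$

Multiply these identities along the $2L$ half-edges of a walk. The labels cancel, and the number of factors is $2L(2A+2q+1)=K$.

*Part (b).* Let $G_{h_1},\dots,G_{h_\nu}$ be the nondiagonal factors of $M$, from left to right. They divide the diagonal factors into blocks numbered $0,\dots,\nu$. Then

$$M=D(u_0)F(1)D(u_1)\cdots F(1)D(u_\nu),\qquad u_j=p'_{h_j}+p_{h_{j+1}}+\sum_{D(\alpha-1)\text{ in block }j}(\alpha-1),$$

where the terms involving $h_0$ or $h_{\nu+1}$ are omitted. Put $s_\nu=u_\nu$ and $s_j=u_j-s_{j+1}$ for $j<\nu$. Put $b_j=e^{2s_j}$ for $j\ge1$. By (1),

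$$M=D(s_0)F(b_1)\cdots F(b_\nu),\qquad s_0=\sum_{j=0}^\nu(-1)^ju_j,\qquad \sum_{j=1}^\nu\log b_j=\sum_{j=0}^\nu u_j-s_0.\tag{7}$$

*Step 1: the cost of a product.* Expand each $F(b_j)$ as $J+\operatorname{diag}(b_j,0)$. All terms are nonnegative, so keeping those of degree at most one in the $b_j$ gives

$$\varphi_\gamma(M)\ge2\cosh(s_0-\gamma)+e^{-|s_0-\gamma|}\sum_jb_j.$$

By (6), we get $(s_0-\gamma)^2\le(2L+1)\varepsilon$, and hence

$$s_0=L\tau+\tilde O(\eta^4),\qquad \sum_jb_j\le\big(2L+O(2^{-R/2})\big)\varepsilon.\tag{8}$$

*Step 2: $\nu\le2L$.* Each diagonal factor contributes at least $-1$ to $\sum u_j$, so $\sum u_j\ge-K-O(\nu)$. Also $b_j\le3L\varepsilon$ by (8). Thus (7) gives

$$\nu\,\big(2q-O(\log R)\big)\le K+1=4Lq+O(L).$$

If $\nu\ge2L+1$, then $q=O(L\log R)=O(R^2\log R)$. This contradicts $q=9R^3$.

*Step 3: $\nu=2L$, and first and second halves alternate.* Define $\bar u_j$ and $\bar s_0$ in the same way as $u_j$ and $s_0$, with $\bar p$ in place of $p$. They lie in $\mathcal M$ and have coefficients $O(K)$. Moreover $u_j-\bar u_j=O(2^{-R/2})$. By (8), $\bar s_0=O(L2^{-R/2})$, so Lemma 2 gives

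$$\bar s_0=\sum_j(-1)^j\bar u_j=0.\tag{9}$$

Call $h_j$ *well placed* if it is a first half and $j$ is odd, or a second half and $j$ is even. Let $m_h$ be the number of well placed occurrences of $h$ minus the number of its other occurrences.

If $h_j$ goes from $v$ to $v'$, it contributes the labels $(-1)^{j-1}(\lambda_v+\lambda_{v'})$ to (9). The label of the midpoint of $e$ therefore has coefficient $m_{e'}-m_{e''}$, so $m_{e'}=m_{e''}$. Next,

$$s_0=s_0-\bar s_0=\sum_{j=1}^\nu(-1)^{j-1}(\tilde p_{h_j}-\tilde p'_{h_j})=\sum_em_{e'}\hat\sigma_e.$$

By (5) and (8), the number $(\sum_em_{e'}-L)\tau$ is within $\tilde O(\eta^4)$ of a multiple of $\omega$. This number is $\tilde O(\eta^3)$, so the multiple is zero. As $\tau=\eta^3$, it follows that $\sum_em_{e'}=L$, and so $\sum_hm_h=2L$. Together with Step 2, this shows that $\nu=2L$ and that every $h_j$ is well placed.

*Step 4: $\sum_j\bar u_j\ge-4Lq$.* By Step 3, the head of $h_j$ and the tail of $h_{j+1}$ both have the parity of $j$. We examine the coefficients of $\sum_j\bar u_j$.

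- A given label occurs only in blocks of one parity. By (9), its total coefficient is zero.
- The coefficients of $\sqrt2$ and $\sqrt3$ in $\bar u_j$ are nonnegative for odd $j$. By (9), their totals over even and odd $j$ agree, so their total coefficients are nonnegative.
- The same holds for $\sqrt5$ and $\sqrt7$, with the parities exchanged.
- The coefficient of $1$ is $2A\nu-(K-\nu)=-4Lq$.

This proves the inequality.

*Step 5: the labels match.* By Step 4 and (7), $\sum_j\log(b_j/\varepsilon)\ge-O(L2^{-R/2})$. Combining this with (8),

$$\sum_{j=1}^{2L}\Big(\frac{b_j}{\varepsilon}-1-\log\frac{b_j}{\varepsilon}\Big)\le O(L2^{-R/2}).$$

Since $e^x-1-x\ge\frac13\min(x^2,1)$ for real $x$, we obtain $s_j=-q+O(R2^{-R/4})$ for all $j\ge1$. Now $u_j=s_j+s_{j+1}$ for $j<\nu$, and $u_\nu=s_\nu$. Lemma 2 therefore yields

$$\bar u_0=\bar u_\nu=-q,\qquad \bar u_j=-2q\quad(0<j<\nu).$$

Comparing the coefficients of the labels shows that $h_1$ starts at $o$, that $h_\nu$ ends at $o$, and that each $h_{j+1}$ starts where $h_j$ ends. So these half-edges form a walk. Substituting the values of $\bar u_j$ gives $M=\tilde G_{h_1}\cdots\tilde G_{h_\nu}$, which is the product of that walk. ∎

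## 6 The Edge Matrices

Every walk splits into *rounds*, namely its excursions from $o$. The type of a round is the type of the cycle it follows.

**Definition 3.** A round is *regular with parameter* $r\in[0:R]$ if, at every $v_i$, it takes the first loop $r$ times and the second loop $R-r$ times, in any order. Such a round has length $\ell$. A walk is *regular* if it consists of $R$ regular rounds, whose types and parameters may differ.

We choose the matrices $Z_e$ so that regular walks are cheaper than all others, and so that regular rounds almost commute.

### 6.1 Construction

Split $[1:d]$ into seven consecutive groups $I_1,\dots,I_7$ of $63$ indices each. Assign to them the signs $\iota_l$ and exponents $n_l$ below.

| $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\iota_l$ | $+$ | $-$ | $-$ | $+$ | $-$ | $-$ | $+$ |
| $n_l$ | 1 | 1 | 0 | 1 | 0 | 1 | 1 |

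Put $\rho_0=\rho_{d+1}=0$ and

$$\rho_i=\iota_ln_l\psi+Q^i\omega\quad(i\in I_l),\qquad \chi_i=Q^{d+i}\omega\quad(i\in[1:d+1]),\qquad 2\Delta=d\theta+R\sum_{i=1}^{d+1}(\theta+\chi_i).$$

On each of the three cycles, define the *shift* $\sigma_e$ of an edge as follows.

| edge $e$ | shift $\sigma_e$ |
|---|---|
| first loop at $v_i$ | $\theta+\chi_i+\rho_i-\rho_{i-1}$ |
| second loop at $v_i$ | $\theta+\chi_i$ |
| $v_i\to v_{i+1}$ | $\theta$ |
| the *root edges* $o\to v_1$ and $v_{d+1}\to o$ | $-\Delta$ |

All shifts lie in $\omega\mathbb Z$, because $Q$ is even and $\psi\in\omega\mathbb Z$. Moreover,

$$\sigma_e=\theta\big(1+O(1/Q)\big)\ \text{ for non-root edges},\qquad 2\Delta=(\ell-2)\theta\big(1+O(1/Q)\big).\tag{10}$$

**Loops and root edges.** Let $\mu=\varepsilon/\theta=\tilde O(\eta^9)$, and let $P$ be the rotation by the angle $\frac12\arcsin\mu$. Define the symmetric matrices

$$g(s)=PD(s)P^{-1}=(\cosh s)I+(\sinh s)\big(\sqrt{1-\mu^2}\,H+\mu J\big),\qquad B=\sqrt{1+\varepsilon^2}\,D(\tau-\Delta)+\varepsilon J.$$

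Both have determinant $1$. Put $Z_e=g(\sigma_e+\tau)$ on loops and $Z_e=B$ on root edges.

**The one-parameter group.** The matrix

$$W=B\,g\big(2\Delta+(\ell-2)\tau\big)\,B=D(\ell\tau)+\tilde O(\eta^9)$$

is symmetric and positive definite, with determinant $1$. Its traceless part is $\sinh(\ell\tau)H+\tilde O(\eta^9)$. Hence $W=\exp(\vartheta X)$, where $X$ is symmetric and traceless, $X^2=I$, and

$$\vartheta=\ell\tau+\tilde O(\eta^9),\qquad X=H+\tilde O(\eta^6).\tag{11}$$

**The remaining edges.** Let $Y=(BP)^{-1}X(BP)$, a traceless matrix of bounded norm. Put

$$E_0=(I+\delta E_-)E_+(I-\delta E_-)=E_+-\delta H-\delta^2E_-.$$

We can write $Y=Y_+E_++Y_-E_-+Y_0E_0$ with real coefficients of size $O(1/\delta)$. On the cycle of type $j$, set

$$\xi_1=\xi_7=\tfrac12\kappa y_jY_+,\qquad \xi_2=\xi_6=\tfrac12\kappa y_jY_-,\qquad \xi_3=-\xi_5=\delta,\qquad \xi_4=\kappa y_jY_0.$$

For $i\in I_l$ put

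$$\beta_i=\prod_{k\in I_l\setminus\{i\}}\frac{Q^k}{Q^k-Q^i},\qquad \Theta_i=i(\theta+\tau)+R\sum_{k=1}^i(\theta+\chi_k+\tau),$$

and give the edge $e$ from $v_i$ to $v_{i+1}$ the matrix

$$Z_e=P\,D(\theta+\tau)\big(I+\xi_l\beta_ie^{-2\iota_l\Theta_i}E_{\iota_l}\big)P^{-1}.$$

Here $|\xi_l|\le\delta$, while $\beta_i$ and $\Theta_i$ are bounded. So every edge matrix has determinant $1$ and satisfies

$$Z_e=D(\sigma_e+\tau)+w_eJ+\tilde O(\eta^{12}),\qquad w_e=\begin{cases}\varepsilon&\text{on root edges},\\ \mu\sinh\sigma_e&\text{on all other edges}.\end{cases}\tag{12}$$

By (10), $w_e=\varepsilon(1+O(1/Q))$. The hypotheses of Proposition 2 therefore hold.

### 6.2 Regular walks are the cheapest

**Proposition 3.** *There is a number $\varphi^*=2+(2L+O(R^2/Q))\varepsilon$ with the following property. If $\gamma=L\tau+\tilde O(\eta^6)$ and $M$ is the product of a walk, then*

$$\varphi_\gamma(M)=\varphi^*+\tilde O(\eta^{12})\ \text{ if the walk is regular},\qquad \varphi_\gamma(M)\ge\varphi^*+\eta^{23/2}\ \text{ otherwise}.$$

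We first show that a single equation characterizes regular rounds.

**Lemma 3.** *A round of length at most $L$ is regular if and only if its shifts sum to zero.*

*Proof.* Suppose the round takes $k_i$ loops at $v_i$, of which $r_i$ are first loops. Its shifts sum to

$$\sum_{i=1}^{d+1}(\theta+\chi_i)(k_i-R)+\sum_{i=1}^d\rho_i(r_i-r_{i+1}).$$

This is zero for a regular round. In general it is an integer multiple of $\psi$ plus

$$\omega\Big(\sum_{i=1}^{d+1}Q^{d+i}(k_i-R)+\sum_{i=1}^dQ^i(r_i-r_{i+1})\Big).$$

The last expression is $\tilde O(\eta)$, so it is smaller than $\psi$ in absolute value. If the total is zero, this expression must vanish. The powers of $Q$ in it are distinct, and their integer coefficients have absolute value at most $L<Q$. Hence all these coefficients vanish, and the round is regular. ∎

*Proof of Proposition 3.* Let the walk be $e_1,\dots,e_L$. Put $S_0=0$ and $S_j=\sigma_{e_1}+\dots+\sigma_{e_j}\in\omega\mathbb Z$. All these sums are $o(1)$.

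Expand $M$ using (12) and (1). The terms containing two or more factors $w_e$ contribute $\tilde O(\eta^{18})$. In the terms containing one such factor, dropping $\tau$ and $\gamma$ costs $\tilde O(\eta^{12})$. Therefore

$$\varphi_\gamma(M)=2\cosh(S_L+L\tau-\gamma)+2\sum_{j=1}^Lw_{e_j}\cosh(S_{j-1}+S_j-S_L)+\tilde O(\eta^{12}).\tag{13}$$

If $S_L\ne0$, the walk is not regular and $\varphi_\gamma(M)\ge2+\omega^2/2$. This exceeds the required bound.

Assume now that $S_L=0$. If the walk has $R'$ rounds, (10) gives $L-2R'=R'(\ell-2)+o(1)$. Thus $R'=R$.

The first term of (13) is $2+\tilde O(\eta^{12})$. For the second, put $w_*=\varepsilon+\mu\sinh\Delta$. Then $w_e=\mu\sinh\sigma_e$ on non-root edges, and $w_e=\mu\sinh\sigma_e+w_*$ on root edges. The contributions of $\mu\sinh\sigma_e$ telescope to zero, since

$$2\sinh(S_j-S_{j-1})\cosh(S_j+S_{j-1})=\sinh2S_j-\sinh2S_{j-1}.$$

Let $\zeta_i$ be the value of $S_j$ at the end of round $i$, so that $\zeta_0=\zeta_R=0$. The two root edges of round $i$ contribute the remaining amount

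$$2w_*\big(\cosh(2\zeta_{i-1}-\Delta)+\cosh(2\zeta_i+\Delta)\big).$$

Summing over the rounds gives

$$\varphi_\gamma(M)=2+4w_*\cosh\Delta\,\sum_{i=1}^R\cosh2\zeta_i+\tilde O(\eta^{12}).$$

Define $\varphi^*=2+4Rw_*\cosh\Delta$. By (10), $w_*\cosh\Delta=\frac12\ell\varepsilon(1+O(1/Q))$, so $\varphi^*$ has the stated size.

By Lemma 3, the walk is regular exactly when every $\zeta_i$ is zero. Otherwise some $|\zeta_i|\ge\omega$, and

$$\varphi_\gamma(M)\ge\varphi^*+8\varepsilon\omega^2-\tilde O(\eta^{12})\ge\varphi^*+\eta^{23/2},$$

because $\varepsilon\omega^2\ge2^{-6R}\eta^{11}$. ∎

### 6.3 Regular rounds almost commute

**Proposition 4.** *The product of the edge matrices along a regular round of type $j$ and parameter $r$ is*

$$\exp\big((\vartheta+\kappa y_jz^r)X\big)+\tilde O(\eta^{75}).$$

*Proof.* Consider the product between the two root edges. The interior factors $P^{-1}P$ cancel. Move all diagonal factors to the right using (1).

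The diagonal factors that precede the unipotent factor of the edge $v_i\to v_{i+1}$ have product $D(\Theta_i+r\rho_i)$. All diagonal factors together have product $D(2\Delta+(\ell-2)\tau)$. Hence the whole round has product

$$(BP)\,V\,(BP)^{-1}\,W,\qquad V=\prod_{l=1}^7\prod_{i\in I_l}\big(I+\xi_l\beta_ie^{2\iota_lr\rho_i}E_{\iota_l}\big).\tag{14}$$

Since $E_\pm^2=0$ and $e^{2\psi}=z$, the product over the group $I_l$ equals

$$I+\xi_lz^{n_lr}\Big(\sum_{i\in I_l}\beta_ie^{2\iota_lr\omega Q^i}\Big)E_{\iota_l}.$$

The numbers $\beta_i$ are the Lagrange weights that recover the value at $0$ of a polynomial of degree at most $62$ from its values at the $63$ nodes $Q^i$, $i\in I_l$. Apply this to the Taylor polynomial of the exponential. Since $r\omega Q^i=\tilde O(\eta)$, the sum in parentheses is $1+\tilde O(\eta^{63})$. As $|\xi_l|\le\eta^{12}$ and $z^r\le2$, we obtain

$$V=\prod_{l=1}^7\big(I+\xi_lz^{n_lr}E_{\iota_l}\big)+\tilde O(\eta^{75}).$$

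Put $s=\kappa y_jz^r$, $U_\pm=sY_\pm E_\pm$ and $U_0=sY_0E_0$. These three matrices have square zero and norm $O(\kappa/\delta)=O(\eta^{25})$. The factors with $l=3,4,5$ multiply to $I+U_0$. So the product of all seven factors is

$$e^{U_+/2}\,e^{U_-/2}\,e^{U_0}\,e^{U_-/2}\,e^{U_+/2}.$$

Expanding the exponentials shows that this symmetric product agrees with $e^{U_++U_-+U_0}=e^{sY}$ through second order. Thus $V=e^{sY}+\tilde O(\eta^{75})$. By (14) and the definition of $Y$, the round has product $e^{sX}e^{\vartheta X}+\tilde O(\eta^{75})$. ∎

### 6.4 Proof of Proposition 1

Apply Proposition 2 to the matrices of Section 6.1 to obtain $p$. For $t\in\mathcal T(y)$, consider the regular walks whose types $j_i$ and parameters $r_i$ satisfy $\sum_iy_{j_i}z^{r_i}=t$. Let $C_t$ be the set of vectors $M\mathbf 1$, where $M$ is the product of such a walk. This set is nonempty, and it lies in $X_K(\Sigma(p),\mathbf 1)$ by Proposition 2(a). By Proposition 4, every such product satisfies

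$$M=\exp\big((R\vartheta+\kappa t)X\big)+\tilde O(\eta^{75}).\tag{15}$$

Let $c_0$ be the solution of $c_0^\top\mathbf 1=2$ and $c_0^\top X\mathbf 1=0$. By (11), it exists and equals $\mathbf 1+\tilde O(\eta^6)$. Given $t^*$, put

$$c^\top=c_0^\top\exp\big(-(R\vartheta+\kappa t^*)X\big).$$

Since $X^2=I$, we have $c_0^\top e^{sX}\mathbf 1=2\cosh s$ for all $s$. For $x\in C_t$, equation (15) then gives

$$c^\top x=2\cosh\big(\kappa(t-t^*)\big)+\tilde O(\eta^{75}),$$

which implies (2).

By (11) again, $c^\top=\mathbf 1^\top D(-L\tau)+\tilde O(\eta^6)$. In particular $c=\mathbf 1+\tilde O(\eta^3)$, and we can write

$$c^\top=\hat c\,\mathbf 1^\top D(-\gamma),\qquad \hat c=1+\tilde O(\eta^6),\qquad \gamma=L\tau+\tilde O(\eta^6).$$

Let $M$ be a product of $K$ matrices of $\Sigma(p)$ such that $M\mathbf 1$ lies in no $C_t$. Then

$$\varphi_\gamma(M)\ge\varphi^*+\eta^{23/2}.$$

If $M$ is the product of a walk, this is Proposition 3. Otherwise it follows from Proposition 2(b), since the right side of (6) exceeds $\varphi^*+\eta^{23/2}$.

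Compare $M$ with the product $M_0$ of any regular walk. Proposition 3 gives $\varphi_\gamma(M_0)=\varphi^*+\tilde O(\eta^{12})$, and (2) gives $c^\top M_0\mathbf 1\ge2-\tilde O(\eta^{75})$. Therefore

$$c^\top M\mathbf 1=c^\top M_0\mathbf 1+\hat c\,\big(\varphi_\gamma(M)-\varphi_\gamma(M_0)\big)\ge2+\eta^{12}.$$

This proves (3).

Finally, $\Sigma(p)$ and $c$ are obtained from $R,Q,\Omega,y,t^*$ by a bounded number of arithmetic operations, square roots, exponentials and logarithms. All intermediate values are at most $2^{O(R^3)}$ in absolute value. All divisors, and all arguments of roots and logarithms, are at least $2^{-O(R^3)}$ in absolute value. Polynomially many bits of working precision therefore suffice. ∎

## 7 Open Problems and Conclusions

A fixed finite set of $2\times2$ matrices can produce superpolynomially many extreme points. Exact optimal switching also remains NP-hard when the dimension is two and the number of matrices is bounded. Several questions are left open.

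1. Does every finite set of *rational* $2\times2$ matrices have the oligo-vertex property? This is Question 1 of [13], and we do not settle it. Each stage of our construction can be made rational, but the category argument gives no arithmetic control over the limit. By Remark 1, a positive answer cannot come with a bound polynomial in both the horizon and the input length, even for bounded $m$.
2. How many matrices are needed? In particular, do Theorems 1 and 2 have analogues for pairs?
3. Can $N_k(\Sigma)$ grow exponentially in the plane? Can it grow superpolynomially along all $k$, rather than along a subsequence?
4. Our extreme points lie on the side of the convex hull facing the origin. Does $\operatorname{conv}(X_k\cup-X_k)$ always have polynomially many extreme points in the plane? This is the relevant polygon when $f$ is a norm.
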